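# Estimation of Eigenvalues of Large Dimensional Precision Matrix with Bias of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how small the bias can be when the $L$ distinct eigenvalues of an $N\times N$ precision matrix are estimated from $K$ observations, with $N$ proportional to $K$. Zhou, Xie and Chen obtained a consistent estimator with bias $O(K^{-2})$, assuming complex Gaussian data, $N<K$, known multiplicities and a separated spectrum. We drop the last three assumptions and replace the first by a variance bound for quadratic forms. In this setting we construct a strongly consistent estimator with mean square error $O(K^{-2})$ and bias at most $K^{-aK}$, where $a>0$ is explicit. For real or complex Gaussian data with $N<K$, a second estimator has bias $O(e^{-aK^2})$ and satisfies a central limit theorem (CLT). Lower bounds show that both orders are optimal up to the constant in the exponent, the Gaussian one when $L\ge2$.

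**Index Terms**—Precision matrix, random matrix theory, bias reduction, U-statistics, minimax lower bound.

## I. Introduction

Adaptive detectors, beamformers and portfolio rules are built from the precision matrix, and its eigenvalues govern how strongly they amplify noise. These eigenvalues must be learned from data. When the dimension $N$ is comparable to the sample size $K$, the eigenvalues of the inverted sample covariance matrix (SCM) are inconsistent.

Random matrix theory offers remedies when the population has a fixed number $L$ of distinct eigenvalues. Mestre [2] estimated the covariance eigenvalues by contour integration, and Yao *et al.* [3] found the fluctuations of his estimator. Zhou, Xie and Chen [1] derived a direct estimator of the precision eigenvalues. Their main theorem [1, Theorem 4] gives strong consistency and a bias of order $K^{-2}$. It requires complex Gaussian data, $N<K$, known multiplicities, and a limiting sample spectrum with $L$ separate clusters.

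Consistency alone does not require separation. The moment estimators of Bai, Chen and Yao [4] and of Yao, Kammoun and Najim [5] are consistent and asymptotically normal with unknown multiplicities. Johnstone, Wu and Xie [6] recently extended this approach to variance component models. Deitmar [7] estimated analytic spectral statistics of a general population with error $K^{-1+\varepsilon}$. These results describe the error at a scale close to $K^{-1}$.

Higher order bias reduction has been developed for general smooth functionals, by iterated bootstrap [9] and by unbiased estimation of a Taylor polynomial around a pilot estimate [10]–[12]. These methods gain powers of the error of an estimate of the whole parameter. For a covariance matrix with $N$ proportional to $K$, that error does not tend to zero. The best bias bound we know of for the present problem is the one in [1], and we know of no lower bound.

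This paper finds the optimal order of the bias, as summarized below. Here $a,C>0$ are constants, and both new estimators have mean square error $O(K^{-2})$.

| | [1, Theorem 4] | Theorems 2, 5(i) | Theorems 3, 5(ii) |
|---|---|---|---|
| Data | complex Gaussian | unknown law, condition (A3) | real or complex Gaussian |
| Dimension | $N<K$ | any ratio $N/K$ | $N<K$ |
| Separation | required | not required | not required |
| Multiplicities | known | unknown | unknown |
| Bias attained | $O(K^{-2})$ | $K^{-aK}$ | $e^{-aK^2}$ |
| Lower bound | none | $K^{-CK}$ | $e^{-CK^2}$ for $L\ge2$ |

We approximate an eigenvalue by a polynomial in the population moments and estimate that polynomial without bias. The main step is to show that the variance stays $O(K^{-2})$ when the degree grows like $K$, or like $K^2$ for Gaussian data.

Several ingredients are borrowed. Unbiased estimation of an approximating polynomial appears in [13], inversion of the moments in [4], [5], and U-statistics for single moments in [8]. Our variance formulas rest on the function spaces of Bargmann [14], Hua [15], and Faraut and Korányi [16]. Our pilot uses the barrier method of [17], [18] and a subset selection in the spirit of [19]. Bounding bias from below by polynomial approximation is a known device, used for example in [20]. The Gaussian lower bound is related to the impossibility of unbiased estimation at singular points [21].

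Section II fixes the setting and collects known results. Section III states the theorems, Section IV proves the results on estimation, and Section V concludes. The auxiliary results are proved in the appendices.

## II. Notations, Assumptions and Useful Results

### A. Notations and Assumptions

*1) Notations:* The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a vector, $|\mathbf z|=\max_j|z_j|$. For a random variable, $\|X\|_p=(E|X|^p)^{1/p}$ and $\operatorname{Var}X=E|X-EX|^2$. Polynomials in complex variables are holomorphic. We put $J=2L-1$.

Unless stated otherwise, $a,C,\epsilon$ are positive constants depending only on $L$ and the parameter $\delta$ below. The values of $a$ and $C$ may change between lines. "Large $K$" means $K\ge K_0(L,\delta)$.

*2) Assumptions:* The observations $\mathbf y_1,\dots,\mathbf y_K\in\mathbb C^N$ are i.i.d. with mean zero and covariance $\mathbf R$. The SCM is $\hat{\mathbf R}=K^{-1}\sum_i\mathbf y_i\mathbf y_i^H$. Let $0<\delta\le1/10$.

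- **(A1)** $\mathbf R$ has $L$ distinct eigenvalues $\lambda_1<\dots<\lambda_L$, with $L$ fixed and known, and with unknown multiplicities $N_i$. Moreover, $\delta\le\lambda_i\le1/\delta$, $\lambda_{i+1}-\lambda_i\ge\delta$ and $N_i/N\ge\delta$.
- **(A2)** $\delta\le c_K\le1/\delta$, where $c_K=N/K$.
- **(A3)** The vector $\mathbf x=\mathbf R^{-1/2}\mathbf y_1$ satisfies $\operatorname{Var}(\mathbf x^H\mathbf B\mathbf x)\le\delta^{-1}\|\mathbf B\|_F^2$ for all $\mathbf B\in\mathbb C^{N\times N}$.

Some results use the following special case of (A3).

- **(A3′)** The observations are real Gaussian ($\beta=1$) or circular complex Gaussian ($\beta=2$).

We fix $m\in\{1,\dots,L\}$ and estimate the precision eigenvalue $\gamma_m=1/\lambda_m$. With $\kappa=\delta^{-3}$, assumptions (A1) and (A3) give
$$\operatorname{Var}(\mathbf y_1^H\mathbf B\mathbf y_1)\le\kappa\|\mathbf B\|_F^2.\tag{1}$$

*Remark 1:* Condition (A3) holds if $\mathbf x$ has independent entries with fourth moments at most $1/\delta$. It also allows dependent entries. The assumptions of [1] imply (A1)–(A3) for some $\delta$ and all large $K$, since their separation condition forces $\lambda_{i+1}-\lambda_i\ge\lambda_i\sqrt{cN_i/N}$, where $c=\lim c_K$. Under (A1)–(A3), all the sample clusters may merge.

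### B. Useful Results

*1) The eigenvalues as functions of the moments:* Define
$$\mathbf s(\mathbf A)=\big(N^{-1}\operatorname{tr}\mathbf A^j\big)_{1\le j\le J},\qquad \mathbf s=\mathbf s(\mathbf R).$$
Consider the map $(\boldsymbol\lambda,\mathbf w)\mapsto(\sum_iw_i\lambda_i^j)_{1\le j\le J}$, where $0<\lambda_1<\dots<\lambda_L$, $w_i>0$ and $\sum_iw_i=1$. As in [4], [5], it is injective with invertible differential. Indeed, a signed measure on at most $2L$ points that annihilates all polynomials of degree at most $J$ is zero. Likewise, if $\sum_i[\dot w_ip(\lambda_i)+w_i\dot\lambda_ip'(\lambda_i)]=0$ for all such polynomials $p$, Hermite interpolation gives $\dot w_i=\dot\lambda_i=0$.

The image $\Omega\subset\mathbb R^J$ is therefore open, and
$$\gamma_m=g(\mathbf s)$$
for a real-analytic function $g=g_m$ on $\Omega$. Let $\Omega_\delta\subset\Omega$ be the compact image of the parameters that obey the inequalities in (A1), with $w_i$ in place of $N_i/N$.

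**Lemma 1.** *There are $r=r(L,\delta)>0$ and real polynomials $P_D$ of degree at most $D$, $D\ge1$, with the following property. For every $\mathbf v\in\Omega_\delta$, the function $g$ extends holomorphically to the polydisc $|\mathbf z-\mathbf v|\le4r$, where*
$$|g(\mathbf z)|\le C,\qquad |P_D(\mathbf z)-g(\mathbf z)|\le Ce^{-aD}.$$

*Proof:* Choose $h>0$ and a finite union $\mathcal K\subset\Omega$ of nondegenerate closed cubes that contains $\Omega_\delta+[-h,h]^J$. By the Bernstein–Walsh–Siciak theorem [22, Section 5], a function real-analytic near such a set has uniform polynomial approximations with geometrically decreasing error. So there are real $P_D$ with $\sup_{\mathcal K}|P_D-g|\le Ce^{-2aD}$.

By Bernstein's inequality, a univariate polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded by $(1+2|z|)^d$ on $\mathbb C$. Applying this in each variable gives
$$|P_{D+1}(\mathbf z)-P_D(\mathbf z)|\le Ce^{-2aD}(1+2|\mathbf z-\mathbf v|/h)^{J(D+1)}.$$
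Take $r\le h/5$ with $(1+10r/h)^J\le e^a$, and sum over $D$ on $|\mathbf z-\mathbf v|\le5r$. The extension is $\lim_DP_D$. ∎

*2) Results on random matrices:* Let $\mathbf G$ be an $N\times N$ matrix with i.i.d. standard circular complex Gaussian entries. Let $\mathbf U$ be an $n\times n$ Haar unitary matrix. The constants in (F1) and (F2) are absolute, and $p\ge2$.

- **(F1)** [23], [24] For a polynomial $f$, $\|f(\mathbf G)-Ef(\mathbf G)\|_p\le C\sqrt p\,\big\|\,\|\nabla f(\mathbf G)\|_F\big\|_p$. Also, $\big\|\,\|\mathbf G\|\,\big\|_p\le C(\sqrt N+\sqrt p)$.
- **(F2)** [25] If $f$ is $\ell$-Lipschitz for the Frobenius norm, then $\|f(\mathbf U)-Ef(\mathbf U)\|_p\le C\ell\sqrt{p/n}$.
- **(F3)** (Hua's Cauchy formula [15].) Let $(\mathbf V,\nu)$ be $(\mathbf U,n)$ or $(\mathbf U\mathbf U^T,(n+1)/2)$. For every polynomial $f$ and every $\mathbf A$ with $\|\mathbf A\|<1$, symmetric in the second case,
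$$f(\mathbf A)=E\big[f(\mathbf V)\det(\mathbf I-\mathbf A\mathbf V^H)^{-\nu}\big].$$

The next two facts are needed only for the CLT, and assume (A1), (A2) and (A3′). Let $\boldsymbol\mu_c$ send the first $J$ population moments to those of the corresponding Marchenko–Pastur law with ratio $c$. Give $z_j$ weight $j$. The $j$th component of $\boldsymbol\mu_c$ is $z_j$ plus a polynomial of weight $j$ in $z_1,\dots,z_{j-1}$, so $\boldsymbol\mu_c$ has a polynomial inverse.

- **(F4)** [26] If $c_K\to c$ and all $\lambda_i$ and $N_i/N$ converge, then $K(\mathbf s(\hat{\mathbf R})-\boldsymbol\mu_{c_K}(\mathbf s))$ has a Gaussian limit. We denote its covariance by $\boldsymbol\Sigma$.
- **(F5)** (Genus expansion [27], [28].) There is a linear map $\mathcal E_K$ on the polynomials of weight at most $J$ such that $Eq(\mathbf s(\hat{\mathbf R}))=(\mathcal E_Kq)(\mathbf s(\mathbf R))$ for every covariance $\mathbf R$. Coefficientwise, $\mathcal E_Kq=q\circ\boldsymbol\mu_{c_K}+O(K^{-1})$.

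## III. Main Results

### A. The Variance of Unbiased Estimators of Polynomials

Let $\mathcal I\subset\{1,\dots,K\}$ have $n$ elements. Suppose $F$ is a homogeneous polynomial of degree $d\le n$ on $\mathbb C^{N\times N}$, with symmetric multilinear form $\tilde F$. Put
$$\mathcal U_{\mathcal I}[F]=\binom nd^{-1}\sum_{i_1<\dots<i_d\in\mathcal I}\tilde F(\mathbf y_{i_1}\mathbf y_{i_1}^H,\dots,\mathbf y_{i_d}\mathbf y_{i_d}^H),$$
and extend linearly in $F$. This U-statistic is unbiased for $F(\mathbf R)$. We omit $\mathcal I$ when all observations are used.

Under (A3′) with $N<K$, every polynomial $F$, of any degree, has a unique unbiased estimator that is a polynomial in $\hat{\mathbf R}$ (see Appendix A). We call it $\mathcal W[F]$.

**Theorem 1.** *(i) If (1) holds and $\deg F\le n=|\mathcal I|$, then*
$$\operatorname{Var}\mathcal U_{\mathcal I}[F]\le E\big|F(\mathbf R+\sqrt{e\kappa/n}\,\mathbf G)-F(\mathbf R)\big|^2.$$

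*(ii) Assume (A3′) and $N<K$. Take $\mathbf V=\mathbf U$ of size $K$ if $\beta=2$, and $\mathbf V=\mathbf U\mathbf U^T$ of size $K-1$ if $\beta=1$. Let $\mathbf Z$ be the upper left $N\times N$ block of $\mathbf V$. Then*
$$\operatorname{Var}\mathcal W[F]=E\big|F(\mathbf R+\mathbf R^{1/2}\mathbf Z\mathbf R^{1/2})-F(\mathbf R)\big|^2.$$

*Proof:* See Appendix A. ∎

For a polynomial $Q$ on $\mathbb C^J$, we abbreviate $\mathcal U_{\mathcal I}[Q(\mathbf s(\cdot))]$ to $\mathcal U_{\mathcal I}[Q]$, and likewise for $\mathcal W$. We also put $|Q|_*=\sup_{|\mathbf z-\mathbf s|\le r}|Q(\mathbf z)|$.

**Corollary 1.** *Assume (A1)–(A3). There is $\epsilon>0$ such that the following holds for large $K$. Suppose that either*

- *$\mathcal V=\mathcal U_{\mathcal I}$, with $|\mathcal I|\ge K/2$ and $\deg Q\le K/(2J)$; or*
- *$\mathcal V=\mathcal W$, with (A3′), $N<K$ and $\deg Q\le\epsilon K^2$.*

*Then $\operatorname{Var}\mathcal V[Q]\le C|Q|_*^2K^{-2}$. If also $\nabla Q(\mathbf s)=0$, then $\operatorname{Var}\mathcal V[Q]\le C|Q|_*^2K^{-4}$.*

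*Proof:* See Appendix B. ∎

The point of Corollary 1 is that $C$ does not depend on the degree.

### B. Improved Estimators with Their Asymptotic Behavior

*1) Unknown distribution:* The statistic $\mathcal U[P_D]$ with $D$ of order $K$ already has bias $O(e^{-aK})$. To reach the optimal order we correct it with a pilot that fails very rarely.

**Lemma 2.** *There is a statistic $\tilde{\mathbf s}\in\Omega_\delta$, computed from the first $\lfloor K/2\rfloor$ observations, such that under (A1)–(A3) and for large $K$,*
$$P\big(|\tilde{\mathbf s}-\mathbf s|>K^{-1/8}\big)\le C^KK^{-K/(256J^2)}.$$

*Proof:* See Appendix C. ∎

Let $D=\lfloor K/(2J)\rfloor$, let $T_D$ be the Taylor polynomial of $g$ of degree $D$ at $\tilde{\mathbf s}$, and let $\mathcal I$ consist of the last $\lceil K/2\rceil$ indices. Define
$$\hat\gamma_m=\mathcal U[P_D]+\mathcal U_{\mathcal I}[T_D-P_D].\tag{2}$$

**Theorem 2.** *Under (A1)–(A3), for large $K$,*
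$$|E\hat\gamma_m-\gamma_m|\le K^{-K/(300J^2)},\qquad E|\hat\gamma_m-\gamma_m|^2\le\frac C{K^2}.\tag{3}$$
*In particular, $|\hat\gamma_m-\gamma_m|\to0$ almost surely. Moreover, there is a single estimator, depending only on the data and $L$, for which these conclusions hold for every $\delta$.*

*Proof:* See Section IV-A. ∎

*2) Gaussian observations:* Here the degree can be of order $K^2$, and no pilot is needed. Define
$$\hat\gamma_m^{(D)}=\mathcal W[P_D].$$

**Theorem 3.** *Assume (A1), (A2), (A3′) and $N<K$. For large $K$ and all $1\le D\le\epsilon K^2$,*
$$|E\hat\gamma_m^{(D)}-\gamma_m|\le Ce^{-aD},\qquad\operatorname{Var}\hat\gamma_m^{(D)}\le\frac C{K^2}.$$
*Thus $D=\lfloor\epsilon K^2\rfloor$ gives a strongly consistent estimator with mean square error $O(K^{-2})$ and bias $O(e^{-aK^2})$.*

*For any prescribed sequence $\omega_K=o(K^2)$, there is also an estimator that does not use $\delta$ and has mean square error $O(K^{-2})$ and bias $O(e^{-\omega_K})$.*

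*Proof:* See Section IV-B. ∎

*Remark 2:* The estimator $\hat\gamma_m^{(D)}$ is a symmetric polynomial in the sample eigenvalues. For $\beta=2$, the Schur polynomial $S_\rho$ of a partition $\rho$ satisfies [29]
$$ES_\rho(\hat{\mathbf R})=S_\rho(\mathbf R)\prod_{(i,j)\in\rho}\Big(1+\frac{j-i}K\Big).$$
One therefore expands $P_D(\mathbf s(\cdot))$ in Schur polynomials and divides each coefficient by this product. There are $e^{O(\sqrt D)}$ terms. For $D=\lceil\log^2K\rceil$, their number is polynomial in $K$, and the bias is already smaller than every power of $1/K$.

**Theorem 4.** *In the setting of Theorem 3, suppose that $c_K\to c$, that all $\lambda_i$ and $N_i/N$ converge, and that $D/\log K\to\infty$ with $D\le\epsilon K^2$. Then*
$$K\big(\hat\gamma_m^{(D)}-\gamma_m\big)_{1\le m\le L}\xrightarrow{d}\mathcal N_L(\mathbf 0,\mathbf D\boldsymbol\Sigma\mathbf D^T),$$
*where $\mathbf D$ is the Jacobian of $(g_1,\dots,g_L)\circ\boldsymbol\mu_c^{-1}$ at $\boldsymbol\mu_c(\lim\mathbf s)$.*

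*Proof:* See Section IV-C. ∎

*Remark 3:* By (F4), this is also the limiting covariance of the plug-in moment estimators $g_m(\boldsymbol\mu_{c_K}^{-1}(\mathbf s(\hat{\mathbf R})))$, which are the reciprocals of those in [4], [5]. The bias reduction therefore leaves their limiting covariance unchanged. We do not claim that this covariance is minimal, or smaller than that of [1], which uses the multiplicities.

### C. Lower Bounds on the Bias

In the next theorem the estimator $\phi$ is any measurable function of the data. It may depend on the multiplicities.

**Theorem 5.** *(i) Let $\mathbf R_0$ and $2\mathbf R_0$ satisfy (A1). Consider all laws that satisfy (A3) and have covariance $t\mathbf R_0$ for some $t\in[1,2]$. If $\phi$ is integrable under these laws, then over them*
$$\sup|E\phi-\gamma_m|\ge\delta\,(4e\sqrt N)^{-K-1}.$$

*(ii) Let $L\ge2$, assume (A2) and (A3′), and fix multiplicities $N_i\ge1$. Let $\mathcal B=\prod_i[\gamma_i^-,\gamma_i^+]$ be a product of disjoint nondegenerate intervals in $(0,\infty)$, in decreasing order. Consider all precision matrices with these multiplicities and with $(\gamma_1,\dots,\gamma_L)\in\mathcal B$. If $E|\phi|\le e^{K^2}$ for all of them, then over them*
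$$\sup|E\phi-\gamma_m|\ge e^{-CK^2},$$
*where $C$ depends only on $\mathcal B$, $L$ and $\delta$.*

*Proof:* See Section IV-D. ∎

*Remark 4:* Among estimators with mean square error $O(K^{-2})$, the smallest worst-case bias is thus $e^{-\Theta(K\log K)}$ under (A3). It is $e^{-\Theta(K^2)}$ under (A3′) with $N<K$ and $L\ge2$. Both lower bounds persist when the parameters lie in the separated region, so neither separation nor known multiplicities changes these orders.

The restriction $L\ge2$ in (ii) is needed. For $L=1$ and $\beta=2$, the statistic $(NK-1)/\sum_i\mathbf y_i^H\mathbf y_i$ is exactly unbiased.

## IV. Proofs of Theorems 2–5

We first record a linearization. Let $\mathcal V$ and $D$ be as allowed in Corollary 1, and put $\hat{\mathbf s}=(\mathcal V[z_j])_{j\le J}$. The corollary gives
$$E\hat{\mathbf s}=\mathbf s,\qquad\|\hat{\mathbf s}-\mathbf s\|_2\le C/K.\tag{4}$$
Apply its second bound to $Q(\mathbf z)=P_D(\mathbf z)-P_D(\mathbf s)-\nabla P_D(\mathbf s)^T(\mathbf z-\mathbf s)$. By Lemma 1 and Cauchy's estimate, $|Q|_*\le C$ and $|\nabla P_D(\mathbf s)-\nabla g(\mathbf s)|\le Ce^{-aD}$. Hence
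$$\big\|\mathcal V[P_D]-\gamma_m-\nabla g(\mathbf s)^T(\hat{\mathbf s}-\mathbf s)\big\|_2\le C(K^{-2}+e^{-aD}).\tag{5}$$

### A. Proof of Theorem 2

*1) Bias:* The observations indexed by $\mathcal I$ are independent of $\tilde{\mathbf s}$. Conditioning the second term of (2) on $\tilde{\mathbf s}$ gives
$$E\hat\gamma_m=P_D(\mathbf s)+E[T_D(\mathbf s)-P_D(\mathbf s)]=ET_D(\mathbf s).$$
By Lemma 1 and Cauchy's estimate on complex lines, the homogeneous term of degree $d$ of $g$ at $\tilde{\mathbf s}$ has modulus at most $C(|\mathbf z-\tilde{\mathbf s}|/4r)^d$. Since $\Omega_\delta$ is bounded, $|T_D|_*\le C^K$ always holds. Moreover,
$$|T_D(\mathbf z)-g(\mathbf z)|\le C\Big(\frac{|\mathbf z-\tilde{\mathbf s}|}{4r}\Big)^{D+1}\quad\text{if }|\mathbf z-\tilde{\mathbf s}|\le2r.\tag{6}$$
Let $\mathcal G=\{|\tilde{\mathbf s}-\mathbf s|\le K^{-1/8}\}$. Use (6) at $\mathbf z=\mathbf s$ on $\mathcal G$, and Lemma 2 on its complement. As $D+1\ge K/(2J)$,
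$$|E\hat\gamma_m-\gamma_m|\le C^KK^{-K/(16J)}+C^KK^{-K/(256J^2)}.$$
This is at most $K^{-K/(300J^2)}$ for large $K$.

*2) Mean square error:* On $\mathcal G$, (6) and Lemma 1 give $|T_D-P_D|_*\le Ce^{-aK}$. Outside $\mathcal G$, we have $|T_D-P_D|_*\le C^K$. Corollary 1, applied conditionally on $\tilde{\mathbf s}$, and Lemma 2 yield
$$E\big|\mathcal U_{\mathcal I}[T_D-P_D]\big|^2\le CE|T_D-P_D|_*^2\le Ce^{-aK}.$$
Combining this with (5) for $\mathcal V=\mathcal U$, we obtain for large $K$
$$\big\|\hat\gamma_m-\gamma_m-\nabla g(\mathbf s)^T(\hat{\mathbf s}-\mathbf s)\big\|_2\le CK^{-2}\le K^{-1}.\tag{7}$$
Now (4) gives the second bound in (3). This bound is summable in $K$, so Markov's inequality and the Borel–Cantelli lemma give almost sure convergence.

*3) Removing the dependence on $\delta$:* Choose a strictly increasing sequence $(K_k)_{k\ge10}$ as follows. For $K\ge K_k$, the estimator (2) built with $\delta=1/k$ satisfies the bias bound in (3) and the final bound in (7), under all laws obeying (A1)–(A3) with $\delta=1/k$. Use this estimator when $K_k\le K<K_{k+1}$, and use $0$ when $K<K_{10}$.

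The classes of laws increase as $\delta$ decreases. So for any fixed $\delta$, both bounds hold for large $K$. The linear term in (7) does not depend on $k$, and (4) bounds it with the constant of the fixed $\delta$. This proves (3) for the combined estimator. ∎

### B. Proof of Theorem 3

Since $E\hat\gamma_m^{(D)}=P_D(\mathbf s)$, Lemma 1 bounds the bias. Since $|P_D|_*\le C$, Corollary 1 bounds the variance. Strong consistency follows as above.

For the last assertion, take $D=\lfloor\epsilon K^2\rfloor$. For each $\delta$ and all sufficiently large $K$, the bias is at most $e^{-\omega_K}$ and the left side of (5) is at most $K^{-1}$. Step 3 of Section IV-A now applies without change. ∎

### C. Proof of Theorem 4

By (5) with $\mathcal V=\mathcal W$, it suffices to find the limit of $K(\hat{\mathbf s}-\mathbf s)$. The map $q\mapsto q\circ\boldsymbol\mu_c$ is invertible on the finite-dimensional space in (F5). Hence so is $\mathcal E_K$ for large $K$. Uniqueness of $\mathcal W$ gives $\hat s_j=(\mathcal E_K^{-1}z_j)(\mathbf s(\hat{\mathbf R}))$, and thus
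$$\hat{\mathbf s}=\boldsymbol\mu_{c_K}^{-1}(\mathbf s(\hat{\mathbf R}))+K^{-1}\mathbf q_K(\mathbf s(\hat{\mathbf R})),$$
where the polynomial maps $\mathbf q_K$ have bounded degrees and coefficients.

Every subsequence has a further subsequence along which $\mathbf q_K$ converges. Along it, (F4) and the delta method show that $K(\hat{\mathbf s}-\mathbf s)$ has a Gaussian limit. Its covariance is $\boldsymbol\Sigma$ transformed by the Jacobian of $\boldsymbol\mu_c^{-1}$. By (4), the sequence is centered and bounded in $L^2$, so the limit is centered. The limit is therefore the same for all subsequences, and the chain rule gives the stated covariance. ∎

### D. Proof of Theorem 5

*1) Part (i):* Let $h=N^{-1/2}$ and $p\in[0,1]$. Let $\zeta$ equal $1+h$ with probability $p$ and $1$ otherwise. Put $\mathbf y_1=\sqrt\zeta\,\mathbf R_0^{1/2}\mathbf w$, where $\mathbf w$ is an independent standard complex Gaussian vector. The covariance is $(1+ph)\mathbf R_0$. With $\zeta'=\zeta/E\zeta$,
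$$\operatorname{Var}(\mathbf x^H\mathbf B\mathbf x)=E(\zeta'^2)\|\mathbf B\|_F^2+\operatorname{Var}(\zeta')|\operatorname{tr}\mathbf B|^2\le\Big(4+\frac{h^2N}4\Big)\|\mathbf B\|_F^2.$$
So (A3) holds.

The joint law of the $K$ observations is a polynomial in $p$ of degree at most $K$, and hence so is $E_p\phi$. The target is $f(p)=\gamma^0/(1+ph)$, where $\gamma^0=1/\lambda_m(\mathbf R_0)\ge2\delta$.

Take the finite difference of order $K+1$ on $[0,1]$, with step $1/(K+1)$. It annihilates $E_p\phi$. By the mean value theorem for differences, its value on $f$ has modulus at least
$$\frac{\min_{[0,1]}|f^{(K+1)}|}{(K+1)^{K+1}}\ge\frac{\gamma^0(K+1)!\,h^{K+1}}{(K+1)^{K+1}\,2^{K+2}}\ge\delta\Big(\frac h{2e}\Big)^{K+1}.$$
The same modulus is at most $2^{K+1}\sup_p|E_p\phi-f(p)|$, which proves (i).

*2) Part (ii):* We continue the bias analytically to a point where all eigenvalues coincide. There, symmetry forces its gradient to be large.

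Let $\nu=\beta K/2$, and let $\boldsymbol\Pi_1,\dots,\boldsymbol\Pi_L$ be coordinate projections of ranks $N_i$ that sum to $\mathbf I$. For an orthogonal ($\beta=1$) or unitary ($\beta=2$) matrix $\mathbf O$, the density of the data under the precision matrix $\sum_i\gamma_i\mathbf O\boldsymbol\Pi_i\mathbf O^H$ is
$$p_{\mathbf O,\boldsymbol\gamma}=\mathrm{const}\cdot\prod_i\gamma_i^{\nu N_i}\exp\big(-\nu\gamma_i\operatorname{tr}(\mathbf O\boldsymbol\Pi_i\mathbf O^H\hat{\mathbf R})\big).$$
With $d\mathbf O$ the Haar probability measure and $d\mathbf Y$ Lebesgue measure on the data, put
$$f(\boldsymbol\gamma)=\iint\phi\,p_{\mathbf O,\boldsymbol\gamma}\,d\mathbf Y\,d\mathbf O-\gamma_m.$$
If $\eta$ is the supremum of the absolute bias, then $|f|\le\eta$ on $\mathcal B$.

Let $t=\gamma_1^++2$ and $\mathcal D_i=\{z:\gamma_i^-<\operatorname{Re}z<t+2,\ |\operatorname{Im}z|<2\}$. For complex $\boldsymbol\gamma\in\prod_i\mathcal D_i$, using principal powers,
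$$|p_{\mathbf O,\boldsymbol\gamma}|\le\prod_i(|\gamma_i|/\gamma_i^-)^{\nu N_i}\,p_{\mathbf O,\boldsymbol\gamma^-}\le e^{CK^2}p_{\mathbf O,\boldsymbol\gamma^-}.$$
Hence $f$ is holomorphic on $\prod_i\mathcal D_i$, may be differentiated under the integral, and is bounded by $A=e^{CK^2}$.

On the disc $|z-t|\le1$, the harmonic measure of the segment $[(\gamma_i^-+\gamma_i^+)/2,\gamma_i^+]$ in $\mathcal D_i$ is at least some $\alpha=\alpha(\mathcal B)\in(0,1)$. By the two-constants theorem [30], a holomorphic function bounded by $1$ on $\mathcal D_i$ and by $b$ on the segment is bounded by $b^\alpha$ on the disc. Apply this to $f/A$ in each variable in turn, and then use Cauchy's estimate. This gives
$$\max_i|\partial_if(t,\dots,t)|\le A(\eta/A)^{\alpha^L}.\tag{8}$$

At $(t,\dots,t)$ the density does not depend on $\mathbf O$. Its logarithmic derivative in $\gamma_i$ has Haar average $\nu N_i(t^{-1}-N^{-1}\operatorname{tr}\hat{\mathbf R})$. So there is a number $x$, independent of $i$, such that
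$$\partial_if(t,\dots,t)=N_ix-\mathbf 1\{i=m\}.$$
For $l\ne m$ we obtain $N_m\partial_lf-N_l\partial_mf=N_l\ge1$. The left side of (8) is therefore at least $1/N$, and
$$\eta\ge A(NA)^{-\alpha^{-L}}\ge e^{-CK^2}.\qquad∎$$

## V. Conclusion

The $O(K^{-2})$ bias of [1] can be reduced to $e^{-\Theta(K\log K)}$ under a variance bound for quadratic forms, and to $e^{-\Theta(K^2)}$ for Gaussian data. Neither separation nor the multiplicities are needed, the mean square error is $O(K^{-2})$, and both orders are optimal in the sense of Theorem 5.

These results are asymptotic, and the estimators cost more to compute than that of [1]. In particular, the pilot requires an exhaustive search. We have not determined the best constants in the exponents. The optimal order also remains open in two subclasses covered by Theorem 2: Gaussian data with $N\ge K$, and whitened observations with independent entries of unknown law.

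## Appendix A: Proof of Theorem 1

*1) Part (i):* As a function of the matrices $\mathbf A_i=\mathbf y_i\mathbf y_i^H$, $i\in\mathcal I$, the statistic $\mathcal U_{\mathcal I}[F]$ is symmetric and affine in each argument. It equals $F(\mathbf A)$ when all arguments equal $\mathbf A$. By polarization of each homogeneous part, only one function has these properties.

Write $F(\mathbf R+\mathbf H)=\sum_dF_d(\mathbf H,\dots,\mathbf H)$, with $F_d$ symmetric and $d$-linear, and put $\mathbf H_i=\mathbf A_i-\mathbf R$. Uniqueness gives the Hoeffding decomposition
$$\mathcal U_{\mathcal I}[F]=\sum_{d=0}^n\binom nd^{-1}\sum_{i_1<\dots<i_d\in\mathcal I}F_d(\mathbf H_{i_1},\dots,\mathbf H_{i_d}).$$
Its terms are mutually orthogonal, because the $\mathbf H_i$ are independent and centered.

Let $\|F_d\|_F$ be the Euclidean norm of the coefficient tensor of $F_d$. By (1), the covariance operator of $\mathbf H_i$ has norm at most $\kappa$, so its $d$th tensor power has norm at most $\kappa^d$. Therefore
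$$E|F_d(\mathbf H_{i_1},\dots,\mathbf H_{i_d})|^2\le\kappa^d\|F_d\|_F^2.$$
Since $d!\binom nd\ge(n!)^{d/n}\ge(n/e)^d$, we get
$$\operatorname{Var}\mathcal U_{\mathcal I}[F]\le\sum_{d\ge1}(e\kappa/n)^d\,d!\,\|F_d\|_F^2.$$
By Wick's formula, the variables $F_d(\mathbf G,\dots,\mathbf G)$ are orthogonal and have second moments $d!\|F_d\|_F^2$. The last sum is thus the expectation in (i).

*2) Existence and uniqueness of $\mathcal W$:* Let $\mathbb H$ be the real space of real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrices. By Wick's formula, $\phi\mapsto(\mathbf R\mapsto E_{\mathbf R}\phi(\hat{\mathbf R}))$ maps the polynomials on $\mathbb H$ of degree at most $d$ to themselves.

For $N<K$, the Wishart law has a positive density on the positive definite cone. Uniqueness of Laplace transforms then shows that this map is injective, and hence bijective. It commutes with invertible congruences, and so does its inverse $\mathcal W$. Replacing $F$ by $F(\mathbf R^{1/2}\cdot\mathbf R^{1/2})$, we may assume $\mathbf R=\mathbf I$ in (ii).

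*3) Part (ii):* Put $\nu=\beta K/2$. For small $\mathbf A\in\mathbb H$, the likelihood ratio of covariance $\mathbf I+\mathbf A$ to covariance $\mathbf I$ is
$$\ell_{\mathbf A}=\det(\mathbf I+\mathbf A)^{-\nu}\exp\big(\nu\operatorname{tr}[(\mathbf I-(\mathbf I+\mathbf A)^{-1})\hat{\mathbf R}]\big).$$
From $E\exp(\nu\operatorname{tr}\mathbf X\hat{\mathbf R})=\det(\mathbf I-\mathbf X)^{-\nu}$ we obtain, for small $\mathbf A,\mathbf B\in\mathbb H$,
$$E[\ell_{\mathbf A}\ell_{\mathbf B}]=\det(\mathbf I-\mathbf A\mathbf B)^{-\nu}.\tag{9}$$

Set $\Phi(\mathbf A)=F(\mathbf I+\mathbf A)$, and use orthonormal real coordinates on $\mathbb H$. For a multi-index $\alpha$, let $\ell_\alpha$, $k_\alpha(\mathbf B)$ and $\Phi_\alpha$ be the Taylor coefficients at $\mathbf A=\mathbf 0$ of $\ell_{\mathbf A}$, $\det(\mathbf I-\mathbf A\mathbf B)^{-\nu}$ and $\Phi(\mathbf A)$, respectively.

Each $\ell_\alpha$ is a real polynomial in $\hat{\mathbf R}$ whose top-degree part is a nonzero multiple of the monomial with exponent $\alpha$. So $\mathcal W[F]=\sum_\alpha b_\alpha\ell_\alpha$ for a finite set of coefficients $b_\alpha$.

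Unbiasedness reads $E[\mathcal W[F]\ell_{\mathbf B}]=\Phi(\mathbf B)$. Differentiating this identity and (9), which the exponential moments of $\hat{\mathbf R}$ permit, gives
$$E[\mathcal W[F]\ell_\alpha]=\Phi_\alpha,\qquad\Phi=\sum_\alpha b_\alpha k_\alpha.$$
The first relation shows that $E|\mathcal W[F]|^2=\sum_\alpha\bar b_\alpha\Phi_\alpha$. The second is a polynomial identity, so it holds on the complexification of $\mathbb H$, which contains $\mathbf Z$.

For both choices of $\mathbf V$ in the theorem, the exponent in (F3) equals $\beta K/2$. Apply (F3) to $\mathbf V\mapsto\Phi(\mathbf Z)$ at the point $\mathbf A\oplus\mathbf 0$, with $\mathbf A\in\mathbb H$ small:
$$\Phi(\mathbf A)=E\Big[\Phi(\mathbf Z)\,\overline{\det(\mathbf I-\mathbf A\mathbf Z)^{-\nu}}\Big].$$
Comparing coefficients gives $E[\Phi(\mathbf Z)\overline{k_\alpha(\mathbf Z)}]=\Phi_\alpha$. Hence
$$E|\Phi(\mathbf Z)|^2=\sum_\alpha\bar b_\alpha\Phi_\alpha=E|\mathcal W[F]|^2.$$
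Both variables have mean $\Phi(\mathbf 0)$, so their variances agree. ∎

## Appendix B: Proof of Corollary 1

Let $\tilde{\mathbf R}$ be the perturbed matrix in the relevant part of Theorem 1, and put $\boldsymbol\xi=\mathbf s(\tilde{\mathbf R})-\mathbf s$. The law of $\tilde{\mathbf R}-\mathbf R$ is invariant under multiplication by $e^{\mathsf i\theta}$. Since $\boldsymbol\xi$ is a polynomial in $\tilde{\mathbf R}-\mathbf R$ with no constant term, $E\boldsymbol\xi=\mathbf 0$. We claim that
$$\|\boldsymbol\xi\|_p\le C_1\sqrt p/K,\tag{10}$$
for $2\le p\le K$ when $\mathcal V=\mathcal U_{\mathcal I}$, and for all $p\ge2$ when $\mathcal V=\mathcal W$.

In the first case, the gradient of $\xi_j$ in $\mathbf G$ has norm at most
$$j\sqrt{\frac{e\kappa}{nN}}\,\|\tilde{\mathbf R}\|^{j-1}\le\frac CK\|\tilde{\mathbf R}\|^{j-1}.$$
The second bound in (F1) gives $\big\|\,\|\tilde{\mathbf R}\|\,\big\|_{JK}\le C$, and the first then gives (10).

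In the second case, $\|\tilde{\mathbf R}\|\le2/\delta$ and $\mathbf U\mapsto\mathbf Z$ is $2$-Lipschitz. So $\xi_j$ is $CN^{-1/2}$-Lipschitz in $\mathbf U$, and (F2) gives (10).

Now let $D=\max(2,\deg Q)$ and $\rho=|\boldsymbol\xi|/r$. Take $k=1$ in general, and $k=2$ if $\nabla Q(\mathbf s)=0$. Restrict $Q-Q(\mathbf s)$ to a complex line through $\mathbf s$. The Schwarz lemma inside the disc of radius $r$ and the maximum principle outside it give
$$|Q(\mathbf s+\boldsymbol\xi)-Q(\mathbf s)|\le2|Q|_*\max(\rho^k,\rho^D).$$
By (10), $E\rho^{2d}\le(C_2d/K^2)^d$ for $d\in\{k,D\}$, where $C_2=2C_1^2/r^2$. This bound decreases in $d$ for $d\le\epsilon K^2$, where $\epsilon=1/(eC_2)$. For large $K$, we have $D\le\epsilon K^2$ in both cases. Theorem 1 therefore yields
$$\operatorname{Var}\mathcal V[Q]\le8|Q|_*^2(C_2k/K^2)^k.\qquad∎$$

## Appendix C: Proof of Lemma 2

Put $n=8\lfloor K/(16J)\rfloor$ and $\Lambda=K^{1/(16J)}$. Choose disjoint groups $\mathcal I_1,\dots,\mathcal I_J$ of size $n$ among the first $\lfloor K/2\rfloor$ indices.

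We use the following union bound twice. If each of $n$ successive trials fails with conditional probability at most $C/\Lambda$, then the probability of at least $n/8$ failures is at most
$$\pi_*=2^n(C/\Lambda)^{n/8}\le C^KK^{-K/(256J^2)}.\tag{11}$$

For $\mathcal T\subset\mathcal I_j$, put $\mathbf S_{\mathcal T}=\frac2n\sum_{i\in\mathcal T}\mathbf y_i\mathbf y_i^H$. Call $\mathcal T$ *bounded* if $\|\mathbf S_{\mathcal T}\|\le\Lambda$. Subsets of bounded sets are bounded.

*1) A large bounded set exists:* We show that $\mathcal I_j$ contains a bounded set of size $7n/8$, except with probability $\pi_*$. We use the upper barrier of [17].

Let $h=\Lambda n/(2(N+n))\ge\Lambda/C$. Read the observations of the group in order, maintaining a pair $(\mathbf A,u)$ with
$$\mathbf A\prec u\mathbf I,\qquad\operatorname{tr}(u\mathbf I-\mathbf A)^{-1}\le1/h,$$
starting from $(\mathbf 0,Nh)$. At each step put
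$$\mathbf Q_0=(u\mathbf I-\mathbf A)^{-1},\qquad\mathbf Q_1=((u+h)\mathbf I-\mathbf A)^{-1},\qquad\Delta=\operatorname{tr}(\mathbf Q_0-\mathbf Q_1)\ge h\operatorname{tr}\mathbf Q_1^2.$$
Accept the next observation $\mathbf y$ if
$$q=\mathbf y^H\mathbf Q_1^2\mathbf y/\Delta+\mathbf y^H\mathbf Q_1\mathbf y<1.$$
Add $\mathbf y\mathbf y^H$ to $\mathbf A$ if it is accepted, and increase $u$ by $h$ in either case.

Rejection clearly preserves both conditions. On acceptance, $\mathbf y^H\mathbf Q_1\mathbf y<1$ preserves the first. By the Sherman–Morrison formula, the new trace is
$$\operatorname{tr}\mathbf Q_1+\frac{\mathbf y^H\mathbf Q_1^2\mathbf y}{1-\mathbf y^H\mathbf Q_1\mathbf y}\le\operatorname{tr}\mathbf Q_1+\Delta=\operatorname{tr}\mathbf Q_0,$$
which preserves the second.

The conditional mean of $q$ is at most $2\|\mathbf R\|/h\le C/\Lambda$. By Markov's inequality, (11) applies to the rejections. At the end $\|\mathbf A\|\le(N+n)h=\Lambda n/2$, so the accepted set is bounded.

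*2) Construction:* For $\|\mathbf B\|\le1$ we recursively define an estimate $O_j(\mathbf B)$ of
$$\tau_j(\mathbf B)=N^{-1}\operatorname{tr}(\mathbf R^j\mathbf B)$$
that uses only the groups $\mathcal I_1,\dots,\mathcal I_j$. Set $O_0(\mathbf B)=N^{-1}\operatorname{tr}\mathbf B$. For each bounded $\mathcal T\subset\mathcal I_j$ of size $n/2$, put
$$v_{\mathcal T}=\Lambda\,O_{j-1}(\mathbf S_{\mathcal T}\mathbf B/\Lambda).$$
Among the bounded sets $\mathcal H\subset\mathcal I_j$ of size $3n/4$, choose one that minimizes the diameter of $\{v_{\mathcal T}:\mathcal T\subset\mathcal H,\ |\mathcal T|=n/2\}$. Let $O_j(\mathbf B)$ be one of these values. Ties are broken by a fixed ordering of subsets, so $O_j$ is jointly measurable in $\mathbf B$ and the data. If no such $\mathcal H$ exists, set $O_j(\mathbf B)=0$.

*3) Accuracy:* Let $u_0=\pi_0=0$ and
$$u_j=3(\Lambda u_{j-1}+K^{-1/4}),\qquad\pi_j=2^n\pi_{j-1}+2\pi_*.$$
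We prove by induction that, for every deterministic $\mathbf B$ with $\|\mathbf B\|\le1$,
$$P\big(|O_j(\mathbf B)-\tau_j(\mathbf B)|>u_j\big)\le\pi_j.\tag{12}$$
The case $j=0$ is immediate. For $j\ge1$ and $i\in\mathcal I_j$, let $X_i=N^{-1}\mathbf y_i^H\mathbf B\mathbf R^{j-1}\mathbf y_i$. These variables are independent with mean $\tau_j(\mathbf B)$, and (1) bounds their variance by $C/K$. Call $i$ *good* if $|X_i-\tau_j(\mathbf B)|\le K^{-1/4}$. An index fails to be good with probability at most $CK^{-1/2}\le C/\Lambda$.

By (11) and Step 1, except with probability $2\pi_*$, there is a bounded set $\mathcal H_0$ of $3n/4$ good indices.

Next condition on the group $\mathcal I_j$, which is independent of $O_{j-1}$. Note that
$$\Lambda\,\tau_{j-1}(\mathbf S_{\mathcal T}\mathbf B/\Lambda)=\frac2n\sum_{i\in\mathcal T}X_i.$$
By the induction hypothesis and a union bound, except with probability $2^n\pi_{j-1}$, every $v_{\mathcal T}$ is within $\Lambda u_{j-1}$ of this average.

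Outside these exceptional events, $|v_{\mathcal T}-\tau_j(\mathbf B)|\le u_j/3$ for all $\mathcal T\subset\mathcal H_0$ of size $n/2$. The values attached to the selected set $\mathcal H$ therefore have diameter at most $2u_j/3$. Since $|\mathcal H\cap\mathcal H_0|\ge n/2$, one of them is within $u_j/3$ of $\tau_j(\mathbf B)$. This proves (12).

The recursions give $u_j\le(6\Lambda)^JK^{-1/4}=6^JK^{-3/16}$ and $\sum_j\pi_j\le C^K\pi_*$. Let $\tilde{\mathbf s}$ be the lexicographically first point of $\Omega_\delta$ nearest to $(O_j(\mathbf I))_{1\le j\le J}$. Since $\mathbf s\in\Omega_\delta$, this projection at most doubles the error. For large $K$ we have $2\cdot6^JK^{-3/16}\le K^{-1/8}$, and the lemma follows from (11) and (12). ∎

## References

[1] J. Zhou, J. Xie and J. Chen, "Direct estimation of eigenvalues of large dimensional precision matrix," arXiv:2509.15554, 2025.

[2] X. Mestre, "Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

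[3] J. Yao, R. Couillet, J. Najim and M. Debbah, "Fluctuations of an improved population eigenvalue estimator in sample covariance matrix models," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] Z. D. Bai, J. Chen and J. Yao, "On estimation of the population spectral distribution from a high-dimensional sample covariance matrix," *Aust. N. Z. J. Stat.*, vol. 52, 2010.

[5] J. Yao, A. Kammoun and J. Najim, "Estimation of the covariance matrix of large dimensional data," arXiv:1201.4672, 2012.

[6] I. M. Johnstone, Y. Wu and R. Xie, "Method of moments estimation of high-dimensional covariance using a parametric model," arXiv:2608.01590, 2026.

[7] B. Deitmar, "Estimation of population linear spectral statistics by Marchenko–Pastur inversion," arXiv:2504.03390, 2025.

[8] W. Kong and G. Valiant, "Spectrum estimation from samples," *Ann. Statist.*, vol. 45, 2017.

[9] V. Koltchinskii, "Asymptotically efficient estimation of smooth functionals of covariance operators," arXiv:1710.09072, 2017.

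[10] F. Zhou, P. Li and C.-H. Zhang, "High-order statistical functional expansion and its application to some nonsmooth problems," arXiv:2112.15591.

[11] V. Koltchinskii and M. Li, "Functional estimation in high-dimensional and infinite-dimensional models," arXiv:2310.16129, 2023.

[12] W. Chang and A. K. Kuchibhotla, "Sharp debiasing for smooth functional estimation in Banach spaces," arXiv:2604.01470, 2026.

[13] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[14] V. Bargmann, "On a Hilbert space of analytic functions and an associated integral transform," *Comm. Pure Appl. Math.*, vol. 14, 1961.

[15] L. K. Hua, *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains*. AMS, 1963, Ch. IV.

[16] J. Faraut and A. Korányi, "Function spaces and reproducing kernels on bounded symmetric domains," *J. Funct. Anal.*, vol. 88, 1990.

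[17] J. Batson, D. A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[18] N. Srivastava and R. Vershynin, "Covariance estimation for distributions with $2+\varepsilon$ moments," *Ann. Probab.*, vol. 41, 2013.

[19] J. Steinhardt, M. Charikar and G. Valiant, "Resilience: A criterion for learning in the presence of arbitrary outliers," in *Proc. ITCS*, 2018.

[20] L. Paninski, "Estimation of entropy and mutual information," *Neural Comput.*, vol. 15, 2003.

[21] R. C. Liu and L. D. Brown, "Nonexistence of informative unbiased estimators in singular problems," *Ann. Statist.*, vol. 21, 1993.

[22] N. Levenberg, "Approximation in $\mathbb C^N$," *Surv. Approx. Theory*, vol. 2, 2006.

[23] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Lecture Notes in Math.*, vol. 1206. Springer, 1986.

[24] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

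[25] E. Meckes and M. Meckes, "Spectral measures of powers of random matrices," *Electron. Commun. Probab.*, vol. 18, 2013.

[26] Z. D. Bai and J. W. Silverstein, "CLT for linear spectral statistics of large-dimensional sample covariance matrices," *Ann. Probab.*, vol. 32, 2004.

[27] J. A. Mingo and R. Speicher, "Second order freeness and fluctuations of random matrices I," *J. Funct. Anal.*, vol. 235, 2006.

[28] C. E. I. Redelmeier, "Genus expansion for real Wishart matrices," *J. Theoret. Probab.*, vol. 24, 2011.

[29] A. T. James, "Distributions of matrix variates and latent roots derived from normal samples," *Ann. Math. Statist.*, vol. 35, 1964.

[30] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995, Sec. 4.3.
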